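\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Expand}{\mathrm{Expand}}
\newcommand{\NP}{\mathcal{NP}}

\title{A Dichotomy and an Optimal Hardness Bound for the Relative Fractional Packing Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{relative fractional packing number} of a graph $G$ with respect to a graph $H$ is
\[
\alpha^*(G|H)=\sup_W\frac{\alpha(G\boxtimes W)}{\alpha(H\boxtimes W)}.
\]
Taziki showed that it is $\NP$-hard to compute, and asked for conditions under which it is at most one. We determine how far the hardness extends in two directions.

First, fix $H$. Deciding whether $\alpha^*(G|H)\le1$ takes polynomial time if the complement of $H$ is bipartite. For every other $H$ it is $\NP$-complete, and remains hard with a constant gap depending on $H$. This follows from a strengthening of the Hell--Ne\v{s}et\v{r}il theorem: for every non-bipartite graph $Y$ there is $c>0$ such that it is $\NP$-hard to distinguish graphs with a homomorphism to $Y$ from graphs of fractional chromatic number at least $(1+c)\chi_f(Y)$. Second, when both graphs are part of the input and have $n$ vertices, it is $\NP$-hard to approximate $\alpha^*(G|H)$ within a factor $n^{2-\varepsilon}$, for every $\varepsilon>0$. The exponent $2$ is optimal.
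\end{abstract}

\section{Introduction}
The zero-error capacity of a noisy channel is determined by the independence numbers of the strong powers of its confusability graph. Few methods are available for computing it, so it is useful to be able to compare two channels directly. Alipour and Gohari \cite{AG} introduced $\alpha^*(G|H)$ for this purpose. It bounds from above the ratio of the Shannon capacities of $G$ and $H$, and likewise the ratios of their independence, Lov\'asz and fractional packing numbers.

Taziki \cite{Taz} studied the complexity of this quantity through the identity $\alpha^*(K_1|H)=1/\alpha(H)$. Together with Zuckerman's theorem \cite{Zuc}, the identity gives hardness of approximation within $n^{1-\varepsilon}$. He also gave a sufficient condition for $\alpha^*(G|H)\le1$, written $G\in\Expand(H)$, and proved that it is necessary when $G$ is a cycle or a perfect graph.

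Two questions arise. The reduction in \cite{Taz} puts all of the difficulty into $H$, so it does not tell us which fixed reference graphs $H$ are hard to compare against. Moreover, $\alpha^*(G|H)$ ranges from $1/n$ to $n$, so the reduction leaves room for an $n$-approximation algorithm.

\subsection{Our Contribution}
Section \ref{sec:dich} settles the first question. For fixed $H$, deciding $\alpha^*(G|H)\le1$ is easy if $H^c$ is bipartite and $\NP$-complete otherwise (Theorem \ref{th:dich}). In the hard case we prove more. Consider the implications
\[
G\in\Expand(H)\quad\Longrightarrow\quad\alpha^*(G|H)\le1\quad\Longrightarrow\quad\alpha^*(G)\le\alpha^*(H).
\]
It is $\NP$-hard to tell whether the first condition holds or the last one fails by a constant factor. Every condition lying between the two is therefore $\NP$-hard to test.

The closest earlier result is the theorem of Hell and Ne\v{s}et\v{r}il \cite{HN}, which amounts to the hardness of the first condition alone. Our Theorem \ref{th:HN} strengthens its negative case from ``no homomorphism to $Y$'' to ``larger fractional chromatic number than $Y$'', and the proof does not use their theorem. The promise coloring results of \cite{KOWZ} also strengthen the negative case, but for particular targets and in terms of ordinary homomorphisms. A theorem separating $3$-colorable graphs from graphs of arbitrarily small independence ratio, as in \cite{DMR} under a complexity conjecture, gives arbitrarily large gaps when $Y$ contains a triangle. Our gap is small, but it is unconditional and holds for every non-bipartite $Y$.

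The proof rests on a description of the heaviest independent sets in categorical powers. We use Zhu's argument for the fractional Hedetniemi conjecture \cite{Zhu}, with an analysis of equality modeled on Zhang's work on vertex-transitive graphs \cite{Zh1,Zh2}. Our observation is that every non-bipartite graph has a weighted subgraph to which this analysis applies. Kun and Szegedy \cite{KS} earlier derived the Hell--Ne\v{s}et\v{r}il theorem from a junta theorem for independent sets in powers.

Section \ref{sec:approx} settles the second question. It is $\NP$-hard to distinguish $\alpha^*(G|H)\le n^{-1+\varepsilon}$ from $\alpha^*(G|H)\ge n^{1-\varepsilon}$, even when $H=G^c$ (Theorem \ref{th:approx}). The instances are the derandomized products of \cite{Zuc}. What we add is a bound on the independence number of their strong square.

\section{Preliminaries}
Graphs are finite and simple, and $G^c$ is the complement of $G$. For a vertex set $U$, let $N(U)$ be the set of vertices with a neighbor in $U$, and let $N[U]=U\cup N(U)$. Two vertex sets are \textit{disconnected} if they are disjoint and no edge joins them. We write $X\to Y$ if there is a homomorphism from $X$ to $Y$.

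Distinct pairs are adjacent in the strong product $G\boxtimes H$ if they are equal or adjacent in each coordinate. They are adjacent in the categorical product $A\times B$ if they are adjacent in each coordinate. The notation $A^d$ always means a categorical power. A categorical product of connected non-bipartite graphs is connected \cite{Wei}.

The fractional chromatic number $\chi_f(X)$ has two descriptions, which agree by linear programming duality:
\begin{itemize}
\item It is the largest $\tau$ for which some probability measure on $V(X)$ gives every independent set weight at most $1/\tau$.
\item It is the smallest $\tau$ for which some random independent set contains each vertex with probability at least $1/\tau$.
\end{itemize}
In particular, for any nonnegative vertex weights, some independent set carries at least a $1/\chi_f(X)$ fraction of the total. The number $\chi_f$ is monotone under homomorphisms, equals its maximum over the components, and is at most $2$ exactly for bipartite graphs. The fractional packing number is $\alpha^*(G)=\chi_f(G^c)$.

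Hales \cite{Hal} proved that $\alpha^*(G)=\max_W\alpha(G\boxtimes W)/\alpha(W)$. Since also $\alpha(H\boxtimes W)\ge\alpha(H)\alpha(W)$, we have
\begin{equation}\label{eq:sandwich}
\frac{\alpha^*(G)}{\alpha^*(H)}\le\alpha^*(G|H)\le\frac{\alpha^*(G)}{\alpha(H)}.
\end{equation}

As in \cite{Taz}, $\Expand(H)$ is the set of graphs obtained from $H$ by repeatedly deleting a vertex, adding an edge, or replacing a vertex by a clique joined to all its neighbors. Every $G\in\Expand(H)$ satisfies $\alpha^*(G|H)\le1$ \cite{Taz}. We will use the standard equivalence
\begin{equation}\label{eq:hom}
G\in\Expand(H)\quad\Longleftrightarrow\quad G^c\to H^c.
\end{equation}
Indeed, each operation gives a homomorphism from the new complement to the old one. Conversely, given a homomorphism $\varphi:G^c\to H^c$, replace each vertex $h$ of $H$ by a clique on $\varphi^{-1}(h)$, deleting $h$ if this set is empty. The result is a spanning subgraph of $G$.

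\section{Deciding Whether the Relative Fractional Packing Number Is at Most One}
\label{sec:dich}

\subsection{Independent Sets in Categorical Powers}
Throughout this subsection $\tau>2$ is fixed.

\begin{definition}
Let $A$ be a connected graph with $\chi_f(A)\le\tau$, and let $\mu$ be a probability measure that is positive on every vertex. The pair $(A,\mu)$ is \textit{strict} if every independent set $I$ satisfies
\[
\tau\mu(I)\le\mu(N[I]),
\]
with equality only if $I=\emptyset$ or $N[I]=V(A)$. An independent set is \textit{full} if $\mu(I)=1/\tau$.
\end{definition}

In a strict pair every independent set has weight at most $1/\tau<1/2$. Hence $A$ is not bipartite and has no isolated vertices.

\begin{lemma}\label{lem:exists}
Every graph $Y$ with $\chi_f(Y)=\tau$ has an induced subgraph $A$ with a measure $\mu$ such that $(A,\mu)$ is strict.
\end{lemma}
\begin{proof}
Let $A$ be a smallest induced subgraph with $\chi_f(A)=\tau$. It is connected, and each of its proper induced subgraphs has fractional chromatic number less than $\tau$. Choose a probability measure $\mu$ on $V(A)$ that gives every independent set weight at most $1/\tau$. It is positive everywhere, since a vertex of weight zero could be deleted.

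Let $I$ be a nonempty independent set and put $R=V(A)\setminus N[I]$. If $R$ is empty, then $\tau\mu(I)\le1=\mu(N[I])$. Otherwise $\chi_f(A[R])<\tau$, so $R$ contains an independent set $J$ with $\tau\mu(J)>\mu(R)$. Since $I\cup J$ is independent,
\[
\tau\mu(I)\le1-\tau\mu(J)<1-\mu(R)=\mu(N[I]).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:expand}
If $(B,\nu)$ is strict, then $\nu(N(U))\ge\nu(U)$ for every $U\subseteq V(B)$, with equality only if $U=\emptyset$ or $U=V(B)$.
\end{lemma}
\begin{proof}
The set $U_0=U\setminus N(U)$ is independent, and $N(U_0)\subseteq N(U)\setminus U$. Therefore
\[
\nu(N(U))-\nu(U)=\nu(N(U)\setminus U)-\nu(U_0)\ge\nu(N(U_0))-\nu(U_0)\ge(\tau-2)\nu(U_0)\ge0.
\]
Equality forces $U_0=\emptyset$ and then $N(U)\subseteq U$. The claim follows because $B$ is connected.
\end{proof}

The next lemma is the main step. The decomposition in its first part is the one used in \cite{Zhu,Zh2}.

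\begin{lemma}\label{lem:product}
Let $(A,\mu)$ and $(B,\nu)$ be strict, and let $\lambda=\mu\times\nu$. Then $(A\times B,\lambda)$ is strict. Each of its full independent sets has the form $I\times V(B)$ or $V(A)\times J$, where $I$ or $J$, respectively, is a full independent set of the factor.
\end{lemma}
\begin{proof}
The product is connected, and $\chi_f(A\times B)\le\tau$ because $A\times B\to A$. Let $S$ be an independent set of $A\times B$.

\medskip\noindent
\textbf{Step 1: $\lambda(S)\le1/\tau$, with equality only for sets of the stated form.}

For $b\in V(B)$, let $S_b=\{a:(a,b)\in S\}$, and let $I_b$ be the set of isolated vertices of $A[S_b]$. For $a\in V(A)$, let $J_a=\{b:a\in S_b\setminus I_b\}$. Each $I_b$ is independent. So is each $J_a$: if $b,b'\in J_a$ were adjacent, we could choose a neighbor $a'\in S_b$ of $a$, and $(a',b),(a,b')$ would be adjacent vertices of $S$. Define
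\[
P=\{(a,b):a\in N[I_b]\},\qquad Q=\{(a,b):b\in N[J_a]\}.
\]

We claim that $P\cap Q=\emptyset$. Suppose that $(a,b)$ lies in both sets. If $b\in J_a$, then $a$ is a non-isolated vertex of $A[S_b]$. Such a vertex is neither in $I_b$ nor adjacent to $I_b$, which contradicts $(a,b)\in P$. Thus $b$ has a neighbor $b'\in J_a$, and $S$ contains both $(a,b')$ and $(a'',b')$ for some neighbor $a''$ of $a$. If $a\in I_b$, then $(a,b)\in S$ is adjacent to $(a'',b')$. Otherwise $a$ has a neighbor $a'\in I_b$, and $(a',b)\in S$ is adjacent to $(a,b')$. Both are impossible, so the claim holds.

Strictness of the factors now gives
\[
\tau\lambda(S)=\sum_b\nu(b)\,\tau\mu(I_b)+\sum_a\mu(a)\,\tau\nu(J_a)\le\lambda(P)+\lambda(Q)\le1.
\]
Suppose that equality holds. Then $P$ is a union of rows $V(A)\times\{b\}$, the set $Q$ is a union of columns $\{a\}\times V(B)$, and together they cover the product. Every row meets every column, so one of $P,Q$ is empty and the other is the whole vertex set.

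If $Q$ is empty, then $S_b=I_b$ and $N[I_b]=V(A)$ for every $b$. When $b,b'$ are adjacent, no edge joins $I_b$ to $I_{b'}$. Hence $I_{b'}\subseteq I_b$, and by symmetry the two sets are equal. Since $B$ is connected, $S=I\times V(B)$, and $I$ is full. If $P$ is empty, the same argument applied to the sets $J_a$ gives $S=V(A)\times J$.

\medskip\noindent
\textbf{Step 2: the product is strict.}

Suppose that $S\ne\emptyset$ and $\tau\lambda(S)\ge\lambda(N[S])$. We must show that equality holds and that $N[S]$ is the whole vertex set.

Since $\chi_f(A\times B)\le\tau$, there is an independent set $S'$ outside $N[S]$ with $\tau\lambda(S')\ge1-\lambda(N[S])$. The independent set $S\cup S'$ has weight at least $1/\tau$, so Step 1 describes it. Exchanging the factors if necessary, we may assume that $S\subseteq I\times V(B)$ with $I$ independent. Put
\[
U_a=\{b:(a,b)\in S\},\qquad I'_b=\{a\in I:b\in N(U_a)\}.
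\]
Each $I'_b$ is independent, and $N(S)=\{(a,b):a\in N(I'_b)\}$. By strictness of $A$ and Lemma \ref{lem:expand},
\begin{align*}
\lambda(N(S))=\sum_b\nu(b)\mu(N(I'_b))
&\ge(\tau-1)\sum_b\nu(b)\mu(I'_b)\\
&=(\tau-1)\sum_a\mu(a)\nu(N(U_a))\ge(\tau-1)\lambda(S).
\end{align*}
Our assumption says that $\lambda(N(S))\le(\tau-1)\lambda(S)$, so equality holds throughout. Equality in the second inequality means that each $U_a$ is empty or equal to $V(B)$. Thus $S=I'\times V(B)$ for a nonempty set $I'$, and $I'_b=I'$ for all $b$. Equality in the first inequality then gives $N[I']=V(A)$. Hence $N[S]$ is the whole vertex set.
\end{proof}

Induction on $d$ gives the following.

\begin{corollary}\label{cor:dictator}
Let $(A,\mu)$ be strict and $d\ge1$. Every independent set of $A^d$ has $\mu^d$-weight at most $1/\tau$. Those of weight exactly $1/\tau$ have the form $\{y:y_i\in I\}$ for one coordinate $i$ and a full independent set $I$ of $A$.
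\end{corollary}

\subsection{Hardness Results}
We reduce from the gap version of $3$-coloring, using the usual polymorphism gadget of promise constraint satisfaction \cite{BBKO}.

\begin{theorem}[Petrank \cite{Pet}]\label{th:petrank}
There is $\eta\in(0,1)$ such that it is $\NP$-hard to distinguish $3$-colorable graphs from graphs in which every assignment of three colors leaves at least an $\eta$ fraction of the edges monochromatic.
\end{theorem}

\begin{theorem}\label{th:HN}
For every non-bipartite graph $Y$ there is $c>0$ such that, given a graph $X$, it is $\NP$-hard to distinguish between
\[
X\to Y\qquad\text{and}\qquad\chi_f(X)\ge(1+c)\chi_f(Y).
\]
\end{theorem}
\begin{proof}
Let $\tau=\chi_f(Y)>2$ and take $(A,\mu)$ from Lemma \ref{lem:exists}. Index the coordinates of $A^6$ by the pairs $(i,j)$ of distinct elements of $\{1,2,3\}$. Define injective homomorphisms $\pi_1,\pi_2:A^3\to A^6$ by
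\[
\pi_1(y)_{(i,j)}=y_i,\qquad\pi_2(y)_{(i,j)}=y_j.
\]
Note that $\pi_1(y)=\pi_2(y')$ only when $y$ and $y'$ are the same constant tuple. As $A^6$ is finite, there is $\delta>0$ such that each of its independent sets is either full or of weight at most $1/\tau-\delta$.

Let $F$ be an instance of Theorem \ref{th:petrank}, with its edges oriented arbitrarily. Take a copy of $A^3$ for each vertex of $F$ and a copy of $A^6$ for each edge. For every edge $e=(u,v)$ and every $y\in V(A^3)$, identify $y$ in the copy of $u$ with $\pi_1(y)$ in the copy of $e$. Likewise, identify $y$ in the copy of $v$ with $\pi_2(y)$ in the copy of $e$. Call the resulting graph $X$. Its size is linear in that of $F$.

There are three kinds of identified class. A class may consist of constant tuples with a common value, or of one nonconstant tuple of a vertex copy together with its images in the incident edge copies, or of a single tuple. In each case it meets every copy at most once, so $X$ has no loops.

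\medskip\noindent
\textbf{Case 1: $F$ has a proper $3$-coloring $\kappa$.}

Map the copy of each vertex $u$ to $A$ by $y\mapsto y_{\kappa(u)}$. Map the copy of each edge $(u,v)$ by $z\mapsto z_{(\kappa(u),\kappa(v))}$. These homomorphisms agree on identified tuples, so $X\to A\to Y$.

\medskip\noindent
\textbf{Case 2: every coloring leaves at least an $\eta$ fraction of the edges monochromatic.}

Define a probability measure $\lambda$ on $V(X)$ by choosing a uniform edge of $F$ and then a $\mu^6$-random tuple in its copy. Let $S$ be independent in $X$, and let $S_u$ and $S_e$ be its preimages in the copies. These are independent sets.

If $S_u=\{y:y_i\in I\}$ for some $i$ and some $\emptyset\ne I\subsetneq V(A)$, then $i$ is unique, and we set $\kappa(u)=i$. Color the remaining vertices of $F$ arbitrarily.

Suppose that $S_e$ is full, where $e=(u,v)$. By Corollary \ref{cor:dictator}, $S_e=\{z:z_{(i,j)}\in I\}$ with $i\ne j$ and $\mu(I)=1/\tau$. Then
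\[
S_u=\pi_1^{-1}(S_e)=\{y:y_i\in I\},\qquad S_v=\pi_2^{-1}(S_e)=\{y:y_j\in I\},
\]
so $\kappa(u)\ne\kappa(v)$. Consequently $S_e$ fails to be full for at least an $\eta$ fraction of the edges, and $\lambda(S)\le1/\tau-\eta\delta$. This holds for every independent set $S$, so
\[
\chi_f(X)\ge\frac{\tau}{1-\tau\eta\delta}\ge(1+\tau\eta\delta)\tau.
\]
The theorem follows with $c=\tau\eta\delta$.
\end{proof}

\begin{remark}
If $F$ is merely not $3$-colorable, the same proof gives $\chi_f(X)>\chi_f(Y)$, and hence $X\not\to Y$. So the Hell--Ne\v{s}et\v{r}il theorem follows using only the $\NP$-hardness of $3$-coloring.
\end{remark}

For membership in $\NP$ we need the linear program for $\alpha^*(G|H)$.

\begin{theorem}[Alipour and Gohari \cite{AG}]\label{th:LP}
Let $\mathcal F$ be the set of maps $f$ that assign to each vertex of $G$ a possibly empty independent set of $H$, such that $f(u)$ and $f(v)$ are disconnected whenever $u,v$ are distinct and nonadjacent. Then
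\[
\alpha^*(G|H)=\max\Big\{\sum_vp_v\;:\;p\ge0,\ \sum_vp_v|f(v)|\le1\text{ for all }f\in\mathcal F\Big\}.
\]
\end{theorem}

\begin{theorem}\label{th:dich}
Fix a graph $H$, and consider the problem of deciding whether an input graph $G$ satisfies $\alpha^*(G|H)\le1$.
\begin{enumerate}
\item If $H^c$ is bipartite, the problem is solvable in polynomial time.
\item Otherwise it is $\NP$-complete. Moreover, there is $c>0$, depending on $H$, such that it is $\NP$-hard to distinguish between
\[
G\in\Expand(H)\qquad\text{and}\qquad\alpha^*(G|H)\ge\frac{\alpha^*(G)}{\alpha^*(H)}\ge1+c.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $H^c$ is bipartite, then $\alpha^*(H)=\alpha(H)\in\{1,2\}$. By \eqref{eq:sandwich}, the question is whether $\chi_f(G^c)\le\alpha(H)$. This asks whether $G^c$ is edgeless or whether it is bipartite, respectively.

Otherwise, apply Theorem \ref{th:HN} with $Y=H^c$ and put $G=X^c$. By \eqref{eq:hom} and \eqref{eq:sandwich}, its two cases become the two cases above.

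Finally, by Theorem \ref{th:LP} and duality, $\alpha^*(G|H)\le1$ exactly when there are weights $q_f\ge0$ with $\sum_fq_f\le1$ and $\sum_fq_f|f(v)|\ge1$ for all $v$. A basic optimal dual solution has at most $|V(G)|$ nonzero weights, each of polynomial bit length. It is a certificate, so the problem is in $\NP$.
\end{proof}

\begin{remark}
It is conjectured in \cite{Taz} that $\alpha^*(G|H)\le1$ is equivalent to $G\in\Expand(H)$. This would reduce the dichotomy, without the gap, to \cite{HN}. However, the equivalence fails for every $H$ with $\alpha(H)\ge3$. Let $G^c$ be the Kneser graph $K(3t,t)$. Then $\alpha^*(G)=3$, so $\alpha^*(G|H)\le1$ by \eqref{eq:sandwich}. But $\chi(G^c)=t+2$ by \cite{Lov}, so $G\notin\Expand(H)$ for large $t$.
\end{remark}

\begin{remark}
Fixing $G$ instead always gives a polynomial-time problem. We can test by enumeration whether $\alpha(H)\ge|V(G)|$, and in that case $\alpha^*(G|H)\le1$ by \eqref{eq:sandwich}. In the other case the program in Theorem \ref{th:LP} has polynomially many constraints.
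\end{remark}

\section{Approximating the Relative Fractional Packing Number}
\label{sec:approx}
Now both graphs are part of the input and have $n$ vertices. A $\rho$-approximation is a number between $\alpha^*(G|H)$ and $\rho\,\alpha^*(G|H)$. By \eqref{eq:sandwich} we have $1/n\le\alpha^*(G|H)\le n$, so the answer $n$ is always an $n^2$-approximation.

To match this factor, it is not enough to combine hard instances for $\alpha^*(G)$ and $\alpha(H)$. For example, if $G=H$ is a random graph, then with high probability $\alpha^*(G)/\alpha(H)=n^{1-o(1)}$, while $\alpha^*(G|H)=1$. We use instead the test graph $W=G^c$. The diagonal is independent in $G\boxtimes G^c$, so
\begin{equation}\label{eq:square}
\alpha^*(X^c|X)\ge\frac{|V(X)|}{\alpha(X\boxtimes X)}
\end{equation}
for every graph $X$. Our task is to keep the denominator small.

\subsection{Independent Sets in Squares of Contact Graphs}
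\begin{definition}
Let $Z$ be a graph, and let $\Gamma$ assign an independent set $\Gamma(x)$ of $Z$ to each element $x$ of a finite set $V$. The \textit{contact graph} has vertex set $V$, with $x,x'$ adjacent if an edge of $Z$ joins $\Gamma(x)$ to $\Gamma(x')$. We write $\Gamma(U)=\bigcup_{x\in U}\Gamma(x)$.
\end{definition}

The next proof repeatedly shrinks a list of vertices, in the spirit of Yannakakis's protocol for cliques and independent sets \cite{Yan}.

\begin{lemma}\label{lem:contact}
Let $X$ be a contact graph over a graph $Z$ with $M$ vertices. Let $b\ge\alpha(Z)$, and let $\ell\ge0$ be an integer with $(3/4)^\ell M\le2b$. Suppose that every $U\subseteq V(X)$ with $|\Gamma(U)|\le2b$ has at most $K$ elements. Then
\[
\alpha(X\boxtimes X)\le K^2(4M)^{2\ell}.
\]
\end{lemma}
\begin{proof}
If $U$ is independent in $X$, then $\Gamma(U)$ is independent in $Z$. Hence $\alpha(X)\le K$.

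Let $S$ be independent in $X\boxtimes X$. For $T\subseteq S$ and $j\in\{1,2\}$, define the list $L_j(T)=\bigcup_{x\in T}\Gamma(x_j)$. If $|L_j(T)|\le2b$, then coordinate $j$ takes at most $K$ values on $T$. Each value occurs at most $\alpha(X)$ times, so $|T|\le K^2$.

We claim that if $|T|>K^2$, then there are $T'\subseteq T$ and $j$ such that
\begin{equation}\label{eq:shrink}
|T'|\ge\frac{|T|}{4M}\qquad\text{and}\qquad|L_j(T')|\le\tfrac34|L_j(T)|.
\end{equation}
Suppose not. Both lists of $T$ have more than $2b$ elements. For $C\subseteq T$ with $|C|\ge|T|/(2M)$, let $P_j(C)\subseteq L_j(T)$ be the set of vertices that lie in $\Gamma(x_j)$ for at least $|C|/(2M)$ pairs $x\in C$. Since $Z$ has $M$ vertices, at least half of the pairs $x\in C$ satisfy $\Gamma(x_j)\subseteq P_j(C)$. These pairs number at least $|T|/(4M)$, so the failure of \eqref{eq:shrink} gives
\[
|P_j(C)|>\tfrac34|L_j(T)|.
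\]

In particular $|P_1(T)|>b\ge\alpha(Z)$, so $P_1(T)$ contains an edge $zz'$ of $Z$. The sets
\[
C=\{x\in T:z\in\Gamma(x_1)\},\qquad C'=\{x\in T:z'\in\Gamma(x_1)\}
\]
both have size at least $|T|/(2M)$. Thus $|P_2(C)\cap P_2(C')|>\frac12|L_2(T)|>b$, and this intersection contains an edge $ww'$. Choose $x\in C$ with $w\in\Gamma(x_2)$ and $x'\in C'$ with $w'\in\Gamma(x'_2)$. These two elements of $S$ are adjacent in both coordinates, a contradiction. This proves the claim.

Start with $T=S$ and apply the claim as long as $|T|>K^2$. Lists never grow, and a list that has shrunk $\ell$ times has at most $2b$ elements. So the process ends within $2\ell$ steps, and $|S|\le K^2(4M)^{2\ell}$.
\end{proof}

\subsection{The Optimal Factor}
We need two known results, both in the form used for the chromatic number in \cite{Zuc}.

\begin{theorem}[Feige and Kilian \cite{FK}]\label{th:FK}
For every $\gamma>0$ there is $\sigma\in(0,1)$ such that, given a graph $F$ with $m$ vertices, it is $\NP$-hard to distinguish $\chi_f(F)\le\sigma^{-\gamma}$ from $\alpha(F)\le\sigma m$.
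\end{theorem}

For a given $\gamma$, we may take $\sigma$ as small as we wish. To do so, replace $F$ by a fixed OR-power, in which tuples are adjacent if they are adjacent in some coordinate. Under this product $\alpha$ is multiplicative and $\chi_f$ is submultiplicative.

\begin{theorem}[Zuckerman's strong dispersers \cite{Zuc}]\label{th:disp}
For every $\delta>0$ there is $C>0$ such that, for each fixed $s\in(0,1/2]$, the following holds. Given a sufficiently large power of two $n$, one can construct in time polynomial in $n$ a map $\psi:[n]\times[D]\to[R]$ with
\[
D\le\frac{C\log n}{\log(1/s)},\qquad R\ge n^{\Omega(1)},
\]
such that every $U\subseteq[n]$ with $|U|\ge n^\delta$ satisfies $|\psi(U,i)|\ge sR$ for some $i\in[D]$.
\end{theorem}

\begin{theorem}\label{th:approx}
For every $\varepsilon\in(0,1)$, given graphs $G$ and $H$ on $n$ vertices, it is $\NP$-hard to distinguish between
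\[
\alpha^*(G|H)\le n^{-1+\varepsilon}\qquad\text{and}\qquad\alpha^*(G|H)\ge n^{1-\varepsilon}.
\]
This remains true when $H=G^c$.
\end{theorem}
\begin{proof}
We first fix the constants. Let $\delta=\varepsilon/5$, take $C$ from Theorem \ref{th:disp}, and put $\gamma=\delta/(2C)$. Take $\sigma$ from Theorem \ref{th:FK}, so small that $s=\sqrt\sigma$ satisfies $s\le\min\{1/3,\delta/(8C)\}$. Choose an integer $\ell\ge0$ with $(3/4)^\ell\le2\sigma$.

Let $F$ be an instance of Theorem \ref{th:FK} with $m$ vertices. Since $D=O(\log n)$ and $R\ge n^{\Omega(1)}$, we can choose $n$ polynomial in $m$ so that the map $\psi$ of Theorem \ref{th:disp} exists and
\[
R\ge\max\{m,2/s\},\qquad(4Dm)^{2\ell}\le n^\delta.
\]
Note that $s^{-D}\le n^C$. Compose $\psi$ with a map $[R]\to V(F)$ whose fibers have size at most $2R/m$, and call the result $\varphi$.

Let $Z$ consist of $D$ disjoint copies of $F$, so that $M=Dm$. For $x\in[n]$, set
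\[
\Gamma(x)=\{(i,\varphi(x,i)):i\in[D]\}.
\]
This set has one vertex in each copy, so it is independent. Let $X$ be the contact graph, and output $G=X^c$ and $H=X$.

\medskip\noindent
\textbf{Case 1: $\chi_f(F)\le\sigma^{-\gamma}$.}

Sample independent sets $I_1,\dots,I_D$ of $F$, independently of one another, each containing every given vertex with probability at least $\sigma^\gamma$. The set $\{x:\varphi(x,i)\in I_i\text{ for all }i\}$ is independent in $X$. It contains each $x$ with probability at least $s^{2\gamma D}\ge n^{-\delta}$. Hence $\chi_f(X)\le n^\delta$ and $\alpha(X)\ge n^{1-\delta}$. By \eqref{eq:sandwich},
\[
\alpha^*(G|H)\le\frac{\chi_f(X)}{\alpha(X)}\le n^{-1+2\delta}\le n^{-1+\varepsilon}.
\]

\medskip\noindent
\textbf{Case 2: $\alpha(F)\le\sigma m$.}

We verify the hypothesis of Lemma \ref{lem:contact} with $b=\sigma M\ge\alpha(Z)$ and $K=n^{2\delta}$. Suppose that $|\Gamma(U)|\le2b$. Then
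\[
\sum_{i=1}^D|\psi(U,i)|\le\frac{2R}{m}\,|\Gamma(U)|\le4s^2DR.
\]
Call $i$ \textit{large} if $|\psi(U,i)|\ge sR$. There are at most $4sD$ large indices.

Partition $[R]$ into blocks of size at most $\lceil sR\rceil-1$. This bound is at least $sR/2$, so $\lceil2/s\rceil\le s^{-2}$ blocks suffice. Classify the elements $x\in U$ according to the blocks that contain $\psi(x,i)$ for the large indices $i$. There are at most $s^{-8sD}\le n^{8sC}\le n^\delta$ classes. Each class has an image of size less than $sR$ at every index, so it has fewer than $n^\delta$ elements by Theorem \ref{th:disp}. Therefore $|U|\le n^{2\delta}$, as required.

Lemma \ref{lem:contact} now gives $\alpha(X\boxtimes X)\le n^{4\delta}(4Dm)^{2\ell}\le n^\varepsilon$. By \eqref{eq:square}, $\alpha^*(G|H)\ge n^{1-\varepsilon}$.
\end{proof}

Applying the theorem with $\varepsilon/3$ in place of $\varepsilon$ gives the optimal exponent.

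\begin{corollary}
Unless $\mathcal P=\NP$, there is no $\varepsilon>0$ for which the relative fractional packing number of two $n$-vertex graphs has a polynomial-time $n^{2-\varepsilon}$-approximation.
\end{corollary}

\section{Open Problems and Future Directions}
Theorem \ref{th:dich} concerns the threshold one. It would be interesting to classify the problem $\alpha^*(G|H)\le t$ for every fixed graph $H$ and every rational $t$.

The gap in Theorem \ref{th:HN} comes from the difference between the two largest weights of independent sets in $A^6$, and we have not tried to optimize it. An arbitrarily large gap for every non-bipartite $Y$ would imply the conjecture of Brakensiek and Guruswami on promise graph homomorphisms (see \cite{KOWZ}).

Finally, when $G$ is vertex-transitive, \eqref{eq:square} extends to the exact formula $\alpha^*(G|H)=|V(G)|/\alpha(G^c\boxtimes H)$ of \cite{AG}. The graphs in Theorem \ref{th:approx} need not have this symmetry. We do not know whether the factor $n^{2-\varepsilon}$ remains hard under that restriction.

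\end{document}
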